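# A (7/3 + ε)-approximation Algorithm for the Min Max Correlation Clustering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a complete graph with positive and negative edges, min max correlation clustering asks for a partition of the vertices that minimizes the largest number of disagreements at a vertex. The best published approximation ratio is 3. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(7/3+\varepsilon)$-approximation. The algorithm covers the high-degree vertices by overlapping candidate clusters and tries to make them disjoint with a flow. We show that whenever the flow fails, a cover of smaller weight can be found. Separately, we obtain ratio $3+\varepsilon$ in randomized time $O(\varepsilon^{-3}n\log^3 n)$, regardless of the number of positive edges.

## 1 Introduction

An instance of correlation clustering [4] is a complete graph on $n$ vertices, each of whose edges is marked positive or negative. A partition of the vertices disagrees with the positive edges that it cuts and with the negative edges that it does not cut. Let $\rho(v)$ count the disagreements at $v$. The *min max* problem, introduced by Puleo and Milenkovic [14], is to minimize $\max_v\rho(v)$. Unlike the total number of disagreements, this objective gives a guarantee to every vertex.

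Puleo and Milenkovic obtained ratio 48 by rounding a linear program. Charikar, Gupta, and Schwartz [6] lowered the ratio to 7, and Kalhan, Makarychev, and Zhou [11] lowered it to 5. Combinatorial algorithms with ratios 40 and 4 were given by Davies, Moseley, and Newman [8] and by Heidrich, Irmai, and Andres [10].

Roche [17] reached ratio 3 in time $O(n^2d_{\max}\log d_{\max}\log n)$, where $d_{\max}$ is the maximum positive degree. Cao, Roche, and Su [5] also obtained ratio $3+\varepsilon$ in time $O(\varepsilon^{-2}m\log^2 n)$, where $m$ is the number of positive edges. To our knowledge, 3 is still the best published ratio (see [16]). Approximating better than $4/3$ is NP-hard [7].

The name "min max" is also used for minimizing the largest number of disagreements of a *cluster* [1], which has a $(2+\varepsilon)$-approximation [11]. That is a different problem, and this paper concerns only the vertex objective.

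Our main result, Theorem 4.1, lowers the ratio from 3 to $7/3+\varepsilon$. The runtime is polynomial, with a large exponent that depends on $\varepsilon$. Theorem 10.1 improves the runtime instead: a separate algorithm achieves ratio $3+\varepsilon$ in time nearly linear in $n$ rather than in $m$.

## 2 Technical Overview

Let $\phi$ be the optimal value. As in [10, 17], vertices of low degree can be left as singletons, and two vertices of one optimal cluster have neighborhoods differing in at most $2\phi$ elements. The algorithm of [17] relies on the optimal clustering being unique on vertices of degree above $3\phi$. Uniqueness fails below that threshold. For example, arrange an even number of cliques of size $\phi$ in a long cycle and join consecutive cliques completely. Both ways of pairing consecutive cliques have objective $\phi$.

We therefore do not try to identify the optimal clusters. Call a set *good* if each of its members would have at most about $\phi$ disagreements were the set a cluster. A good set can lose about $4\phi/3$ vertices before any remaining member exceeds $7\phi/3$ disagreements. This leads to the following algorithm.

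1. List polynomially many good sets, including a substitute for each optimal cluster that contains a high-degree vertex.
2. Cover the high-degree vertices by sets from the list.
3. Use a flow to give each chosen set enough vertices of its own.
4. If this fails, find a subfamily that violates Hall's condition, replace it by a family of smaller weight, and return to step 3.

Two facts make step 4 possible. First, intersecting good sets have a large intersection, so a violating subfamily meets few optimal clusters. Second, the high-degree vertices similar to a given one lie in at most three optimal clusters, which lets us find a sufficiently light cover.

Several ingredients have precedents. Covering by clusters and then making them disjoint appears in [13, 1, 11] for other objectives. Connecting well-separated pivots by a tree is used for capacitated $k$-center in [12]. Step 1 combines the iteration behind weak regularity [9] with the guess-and-round method for dense problems [2].

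## 3 Preliminary Definitions

We write $A\Delta B$ for symmetric difference and use the triangle inequality $|A\Delta C|\le|A\Delta B|+|B\Delta C|$ throughout. Also, $x_+=\max(x,0)$.

**Definition 1.** $N[u]$ consists of $u$ and its positive neighbors, and $\deg(u)=|N[u]|-1$. If $u$ lies in cluster $C$ of a clustering $\mathcal C$, then $\rho_{\mathcal C}(u)=|N[u]\Delta C|$. Let $\mathrm{obj}(\mathcal C)=\max_u\rho_{\mathcal C}(u)$, and let OPT be the minimum of obj.

Fix $0<\varepsilon\le1/3$. The algorithm tries every $\phi\in\{0,\dots,n-1\}$. Through Section 8, we analyze the run with $\phi=\mathrm{OPT}$. Set
$$r=\lfloor(1+\varepsilon)\phi\rfloor,\qquad g=\lfloor r/3\rfloor,\qquad h=2g+1,\qquad \lambda=1/h .$$
Our target objective is $2r+g=\lfloor 7r/3\rfloor$.

**Definition 2.** A vertex $u$ is *high* if $\deg(u)>2r+g$, that is, if $|N[u]|\ge2r+g+2$. The set of high vertices is $V_{high}$. Two vertices $u,v$, possibly equal, are *similar* if $|N[u]\Delta N[v]|\le2r$.

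**Definition 3.** A set $D\subseteq V$ is *good* if it contains a high vertex and $|N[w]\Delta D|\le r$ for all $w\in D$. Its *demand* is
$$p(D)=|D|-r-g-1 .$$
Since $D$ contains a high vertex, $p(D)\ge1$. Write $\xi(D)=p(D)/h$.

Fix an optimal clustering, and let $\mathcal P$ be the family of its clusters that contain a high vertex. Each $C\in\mathcal P$ is good, and its members are pairwise similar. For $M\subseteq V_{high}$, let $\mathcal P(M)$ be the family of clusters in $\mathcal P$ that meet $M$.

**Definition 4.** Let $f(x)=2x/(1+x)$ for $0\le x\le1$, and $f(x)=\sqrt x$ for $x\ge1$. The *weight* and *value* of a good set are
$$\psi(D)=f(\xi(D)),\qquad \mathrm{val}(D)=\sqrt{1+\xi(D)-\lambda}.$$
The algorithm computes with $\omega(D)$, which is $\psi(D)$ rounded down to a multiple of $n^{-3}$. All three functions extend to families by summation.

The function $f$ is increasing and concave, with $f(0)=0$ and $f(x)\le\sqrt x$.

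**Lemma 3.1.** *Let $D$ be good.*

*(a) If $X\subseteq D$ and $|X|\ge p(D)+1$, then $|N[w]\Delta X|\le2r+g$ for all $w\in X$.*

*(b) $\mathrm{val}(D)\ge\max(1,\psi(D))$.*

*(c) The ratio $\psi(D)/p(D)$ is a nonincreasing function of $p(D)$, and it is at least $1/n$.*

*Proof.* For (a), note that $|D\setminus X|\le r+g$. For (b), use $\xi(D)\ge\lambda$, $\lambda\le1$, and $f(x)\le\sqrt x$. In (c), monotonicity follows from concavity. The ratio equals $2/(h+p)$ when $p\le h$ and $1/\sqrt{ph}$ otherwise, so it is at least $1/\max(p,h)$. Finally, $p\le n$, and $h\le n$ because a high vertex exists. □

## 4 Algorithm

A *cover* of $M$ is a family of good sets whose union contains $M$. It is *minimal* if no proper subfamily is a cover. The three subroutines below are defined in Sections 5, 7, and 8.

**Algorithm 1**

```
function FindClustering(G, φ)
    𝒢 ← Candidates(φ)
    𝒟 ← Cover(V_high)
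    loop
        delete sets from 𝒟 until it is a minimal cover of V_high
        run Assign(𝒟)
        if it returns a clustering then return that clustering
        otherwise it returns a subfamily 𝒟' of 𝒟
        M ← the high vertices in the union of 𝒟'
        𝒩 ← Cover(M)
        if ω(𝒩) ≥ ω(𝒟') then abort
        𝒟 ← (𝒟 \ 𝒟') ∪ 𝒩
```

A run also aborts if Cover finds no cover. We output the best clustering found over all $\phi$.

**Theorem 4.1.** *When $\phi=\mathrm{OPT}$, Algorithm 1 returns a clustering $\mathcal C$ with*
$$\mathrm{obj}(\mathcal C)\le\tfrac73(1+\varepsilon)\,\mathrm{OPT}.$$
*Consequently, min max correlation clustering on complete graphs has a deterministic $(7/3+\varepsilon)$-approximation with runtime $n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$.*

*Proof.* Sections 5 to 8 establish the following statements. The first two are used to prove the third.

1. (Candidate Clusters). For each $C\in\mathcal P$, the family $\mathcal G$ contains a good set $\hat C$ with $C\cap V_{high}\subseteq\hat C$ and $|\hat C|\le|C|$.
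2. (Few Nearby Clusters). At most three clusters of $\mathcal P$ contain a vertex similar to a given high vertex. If there are two or three, their total demand is small.
3. (Covering High-Degree Nodes). For each $M\subseteq V_{high}$, Cover$(M)$ returns a cover $\mathcal N\subseteq\mathcal G$ of $M$ with $\omega(\mathcal N)\le\mathrm{val}(\mathcal P(M))$.
4. (Assignment). Given a minimal cover $\mathcal D$ of $V_{high}$, Assign returns either a clustering with objective at most $2r+g$, or a subfamily $\mathcal D'$ whose set $M$ of high vertices satisfies $\mathrm{val}(\mathcal P(M))\le\psi(\mathcal D')-1/n$.

Suppose that Assign returns a subfamily. Then a high vertex exists, so $n\ge2$. A minimal cover has at most $n$ sets, so statements 3 and 4 give
$$\omega(\mathcal N)\le\psi(\mathcal D')-\frac1n\le\omega(\mathcal D')+\frac1{n^2}-\frac1n<\omega(\mathcal D').$$
Thus the run does not abort, and $\omega(\mathcal D)$ falls by at least $n^{-3}$. The run must therefore end with a clustering of objective at most $2r+g\le\frac73(1+\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ gives the stated ratio. Section 9 bounds the runtime. □

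## 5 Candidate Clusters

We use the following consequence of Raghavan's deterministic rounding [15]. Given $x\in[0,1]^s$ and $t\ge2$ sets of coordinates, one can find in polynomial time a 0/1 vector that agrees with $x$ on its integral coordinates and changes the sum over each given set by $O(\sqrt{s\log t}+\log t)$.

**Theorem 5.1.** *In time $n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$, one can compute a family $\mathcal G$ of good sets such that every $C\in\mathcal P$ has a set $\hat C\in\mathcal G$ with $C\cap V_{high}\subseteq\hat C$ and $|\hat C|\le|C|$. In particular, $\omega(\hat C)\le\psi(C)$.*

*Proof.* We generate sets in three ways and keep those that are good. Let $\phi_0$ be a sufficiently large constant multiple of $\varepsilon^{-2}\log(1/\varepsilon)$, and fix $C\in\mathcal P$.

*Case 1: $|C|>4\phi$.* We argue as in [10]. Let $u\in C$. If $w\in C$, then $|N[u]\cap N[w]|\ge|C|-2\phi>2\phi$. If $w\notin C$, each element of $N[u]\cap N[w]$ causes a disagreement at $u$ or $w$, so there are at most $2\phi$ of them. Hence $C=\{w:|N[u]\cap N[w]|>2\phi\}$. We generate this set for every $u$.

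*Case 2: $|C|\le4\phi$ and $\phi\le\phi_0$.* We generate all sets of size at most $4\phi_0$.

*Case 3: $|C|\le4\phi$ and $\phi>\phi_0$.* Let $\gamma=\varepsilon/8$ and $V'=\{w:|N[w]|\le5\phi\}$, so $C\subseteq V'$. Consider the following process, starting from $y=0\in\mathbb R^V$. While some $w\in V'$ satisfies
$$|\langle \mathbf 1_C-y,\mathbf 1_{N[w]}\rangle|>\gamma\phi,$$
add $\pm\frac\gamma5\mathbf 1_{N[w]}$ to $y$, with the sign of this inner product. Each step decreases $\|\mathbf 1_C-y\|_2^2$ by at least
$$2\cdot\tfrac\gamma5\cdot\gamma\phi-\tfrac{\gamma^2}{25}\cdot5\phi=\gamma^2\phi/5 .$$
This quantity starts at $|C|\le4\phi$, so there are at most $20/\gamma^2$ steps. The algorithm can therefore enumerate $n^{O(\varepsilon^{-2})}$ possibilities for the number $|C|$ and the final $y$. Consider the correct one.

For $w\in V'$, the number $e(w)=|N[w]|+|C|-2\langle y,\mathbf 1_{N[w]}\rangle$ is within $2\gamma\phi$ of $|N[w]\Delta C|$. Let $L=\{w\in V':e(w)\le(1+2\gamma)\phi\}$. Then
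$$C\subseteq L,\qquad |N[w]\Delta C|\le(1+\varepsilon/2)\phi\le7\phi/6\quad\text{for all }w\in L. \tag{5.1}$$

Since $|C|\ge r+g+2>4\phi/3$, this has two consequences.

- Every high vertex of $L$ lies in $C$. Indeed, a high vertex $u\notin C$ has $|N[u]\cap C|\le\phi$, so $|N[u]\Delta C|>7\phi/3+4\phi/3-2\phi>7\phi/6$.
- $|L|\le120\phi$. Indeed, each $w\in L$ has $|N[w]\cap C|\ge\phi/6$, while $\sum_{w\in V}|N[w]\cap C|=\sum_{z\in C}|N[z]|\le20\phi^2$.

Next, solve the linear program in $x\in[0,1]^L$ with constraints $x_u=1$ for high $u\in L$, $\sum_zx_z=|C|$, and
$$|N[w]|+\sum_{z\in L}x_z-2\sum_{z\in N[w]\cap L}x_z\le(1+\varepsilon/2)\phi\qquad(w\in L).$$
The vector $\mathbf 1_C$ is feasible. Round a solution to a set $X\subseteq L$, changing the sums over $L$ and over each $N[w]\cap L$ by at most $E=O(\sqrt{\phi\log\phi})$.

If $|X|>|C|$, delete $|X|-|C|\le E$ vertices that are not high. This is possible because $L$ has at most $|C|$ high vertices. The resulting set $\hat C$ contains $C\cap V_{high}$. By the choice of $\phi_0$, every $w\in\hat C$ satisfies
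$$|N[w]\Delta\hat C|\le(1+\varepsilon/2)\phi+4E\le(1+\varepsilon)\phi .$$
The left side is an integer, so it is at most $r$, and $\hat C$ is good. □

## 6 Few Nearby Clusters

**Theorem 6.1.** *Let $v$ be high. Let $C_1,\dots,C_k\in\mathcal P$ be distinct clusters, each containing a vertex similar to $v$, with $v\in C_1$. Then $k\le3$. Moreover:*

- *if $k=2$, then $\sum_j\psi(C_j)\le2$;*
- *if $k=3$, then $\sum_j\xi(C_j)\le1-2\lambda$ and $\sum_j\psi(C_j)\le3/2$.*

*Proof.* Assume $k\ge2$. We have $|N[v]\Delta C_1|\le r$, and $|N[v]\Delta C_j|\le3r$ for $j\ge2$. The clusters are disjoint, so
$$2|N[v]|\ge\sum_j2|N[v]\cap C_j|\ge k|N[v]|+\sum_j|C_j|-(3k-2)r .$$
Substitute $|N[v]|\ge2r+g+2$ and $|C_j|=p(C_j)+r+g+1$, and then use $r\le3g+2$:
$$\sum_jp(C_j)\le2r-(2k-2)g-3k+4\le(8-2k)g+8-3k .$$
The right side is negative for $k\ge4$. It equals $2h$ for $k=2$ and $h-2$ for $k=3$. By concavity, the total weight is at most $2f(1)=2$ in the first case and at most $3f(1/3)=3/2$ in the second. □

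The next section needs one numerical consequence. Define
$$\beta(C)=\psi(C)-\tfrac25\big(\xi(C)-\lambda\big).$$

**Lemma 6.1.** *Suppose $k=3$ in Theorem 6.1, and let $S=\sum_j\psi(C_j)$. For distinct $i,j$,*
$$\max\big(\beta(C_i),S-1\big)+\max\big(\beta(C_j),S-1\big)\le1 .$$

*Proof.* Write $\xi_j=\xi(C_j)$. The bounds of Theorem 6.1 are symmetric, so it suffices to check three sums. The first is $2(S-1)\le1$.

For the other two, the tangents to $f$ at $1/2$ and $1/4$ give $f(x)\le(2+8x)/9$ and $f(x)\le(2+32x)/25$. The first tangent yields
$$\beta(C_1)+\beta(C_2)\le\tfrac49+\tfrac{22}{45}(1-2\lambda)+\tfrac45\lambda\le\tfrac{42}{45}.$$
Applying the first tangent to $\xi_1$ and the second to $\xi_2,\xi_3$ yields
$$\begin{aligned}\beta(C_1)+S-1&\le\tfrac49+\tfrac4{25}-1+\tfrac{62}{45}\xi_1+\tfrac{32}{25}(\xi_2+\xi_3)+\tfrac25\lambda\\&\le\tfrac49+\tfrac4{25}-1+\tfrac{62}{45}(1-2\lambda)+\tfrac25\lambda\le\tfrac{221}{225}.\qquad\square\end{aligned}$$

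## 7 Covering High-Degree Nodes

**Theorem 7.1.** *Given $M\subseteq V_{high}$, one can find a cover $\mathcal N\subseteq\mathcal G$ of $M$ with $\omega(\mathcal N)\le\mathrm{val}(\mathcal P(M))$, in time polynomial in $n$ and $|\mathcal G|$.*

We first describe the procedure Cover and prove two lemmas. The procedure works in rounds until $M$ is empty. Each round selects some sets and deletes covered vertices from $M$.

**Pivots.** Let $K$ be a connected component of the similarity graph on the current $M$. Choose any vertex of $K$ as the first *pivot*. While some vertex of $K$ is similar to no pivot, connectivity gives similar vertices $v,u\in K$ such that $u$ is similar to a pivot and $v$ is not. Make $v$ the next pivot, and join it by an edge to the **most recently chosen** earlier pivot similar to $u$. Call $u$ the *witness* of this edge.

This produces a tree on a set $I$ of pairwise dissimilar pivots. For $v\in I$, let $B(v)$ be the set of vertices of $M$ similar to $v$. The union of these sets is $K$.

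**Star step.** For $D\in\mathcal G$ and $v\in I$, let $c(v,D)$ be the least $\omega$-weight of a family of at most two sets of $\mathcal G$ covering $B(v)\setminus D$. If there is no such family, let $c(v,D)=\infty$. Suppose some $D$ satisfies
$$\sum_{v\in I}\big(1-c(v,D)\big)_+\ge\omega(D). \tag{7.1}$$
Let $J=\{v\in I:c(v,D)<1\}$, which is nonempty since $\omega(D)>0$. Select $D$ and the families attaining $c(v,D)$ for $v\in J$. Delete $\bigcup_{v\in J}B(v)$ from $M$ and end the round.

**Tree step.** If no $D$ satisfies (7.1), consider two orders of the pivots: the order in which they were chosen, and its reverse. For a given order, let $U_v$ be the set of vertices of $K$ whose first similar pivot is $v$. Choose a set $Z\in\mathcal G\cup\{\emptyset\}$ and, for each $v\in I$, a family $\mathcal F_v$ of at most three sets of $\mathcal G$ covering $U_v\setminus Z$, so as to minimize
$$\omega(Z)+\sum_{v\in I}\omega(\mathcal F_v)-\sum_{vv'\text{ tree edge}}\omega(\mathcal F_v\cap\mathcal F_{v'}). \tag{7.2}$$
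Here $\omega(\emptyset)=0$. For each $Z$, this is solved by dynamic programming on the tree, with $O(|\mathcal G|^3)$ states per pivot. Select the sets used by the better of the two orders, delete $K$ from $M$, and end the round.

The two sums in (7.2) together count a set $D$ once for each component of the forest induced on $\{v:D\in\mathcal F_v\}$. Hence (7.2) is an upper bound on the $\omega$-weight of the selected sets.

**Blocks.** The following notions are used only in the analysis. For a pivot $v$, let
$$A(v)=\mathcal P(B(v)),\qquad S_v=\psi(A(v)).$$
Theorem 6.1 applies to $A(v)$. A cluster of $\mathcal P(K)$ contains at most one pivot. If it contains one, we call that pivot its *owner*.

Label each tree edge with the optimal cluster of its witness. This cluster belongs to $A(v)$ for both endpoints $v$. The *blocks* of $C\in\mathcal P(K)$ are the components of the forest with vertices $\{v\in I:C\in A(v)\}$ and with the edges labeled $C$. Thus each pivot $v$ lies in exactly $|A(v)|$ blocks. A block of $C$ is

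- *main* if it contains the owner of $C$;
- *stray* if $C$ has an owner outside the block;
- *unowned* if $C$ has no owner.

**Lemma 7.1.** *In each of the two orders, a stray block of $C$ lies entirely before or entirely after the owner of $C$.*

*Proof.* Take an edge of the block, and let $v$ be the endpoint chosen later. The witness lies in $C$, so it is similar to the owner. If the owner had been chosen between the two endpoints, the other endpoint would not have been the most recent pivot similar to the witness when $v$ was added. So both endpoints lie on the same side of the owner. The claim follows because the block is connected. □

**Lemma 7.2.** *A tree step selects sets of total $\omega$-weight at most $\mathrm{val}(\mathcal P(K))$.*

*Proof.* We construct a feasible solution for each order and bound the average of their costs.

*Choosing a root.* If some pivot has $|A(v)|=1$, root the tree there and let $Z=\emptyset$. Otherwise, the number of blocks is
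$$\sum_{v\in I}|A(v)|-(|I|-1)\ge|I|+1 .$$
Only $|I|$ blocks are main. Root the tree at a pivot of a block that is not main. Call the cluster $C_0$ of that block *special*, and let $Z=\hat C_0$. In either case, the *top* of a block is its pivot nearest to the root.

*The two solutions.* Fix an order. For every block of a nonspecial cluster $C$, put $\hat C$ into $\mathcal F_v$ for all $v$ in the block, unless the block is stray and comes after the owner. In that exceptional case, $U_v\cap C=\emptyset$ for all $v$ in the block, since every vertex of $C$ is similar to the owner. The solution is therefore feasible.

Each block that is used adds at most $\psi(C)$ to (7.2). By Lemma 7.1, a stray block is used in only one order. The average of (7.2) over the two orders is thus at most the sum of these costs:

- $\psi(C)$ for each main or unowned block of a nonspecial cluster $C$;
- $\psi(C)/2$ for each stray block of a nonspecial cluster $C$;
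- $\psi(C_0)$ for the special cluster, if there is one.

*Paying the costs.* Each $C\in\mathcal P(K)$ has a budget of $\mathrm{val}(C)$. If $C$ has an owner, it gives one unit to the owner and spends the remaining $\mathrm{val}(C)-1$ on its main block.

If the special cluster has an owner, we regard $\psi(C_0)$ as the cost of its main block. Otherwise it pays this cost itself, by Lemma 3.1(b). Its blocks that are not main cost nothing.

A nonspecial cluster $C$ without an owner spends $(1-S_v+\psi(C))_+$ on each of its blocks, where $v$ is the top of the block. To see that it can afford this, note that $B(v)\setminus\hat C$ is covered by the substitutes of the other clusters in $A(v)$. There are at most two of these, so $c(v,\hat C)\le S_v-\psi(C)$. Distinct blocks of $C$ have distinct tops, and (7.1) fails for $\hat C$. The total spent is therefore at most $\omega(\hat C)\le\mathrm{val}(C)$.

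The remaining cost of each block is charged to its top $v$. For a block of $C$, the charge is at most
$$\psi(C)+1-\mathrm{val}(C)\ \ \text{(main)},\qquad \psi(C)/2\ \ \text{(stray)},\qquad S_v-1\ \ \text{(unowned)}. \tag{7.3}$$

It remains to show that each pivot is charged at most one unit. A root with $|A(v)|=1$ is charged only for its main block, and this charge is at most 1 by Lemma 3.1(b).

Every other pivot is charged for at most $|A(v)|-1$ blocks. Indeed, a pivot other than the root is not the top of the block containing the edge to its parent, and a root with $|A(v)|>1$ lies in a block that costs nothing. This leaves two cases.

- If $|A(v)|=2$, there is at most one charge. Each expression in (7.3) is at most 1, by Lemma 3.1(b) and $S_v\le2$.
- If $|A(v)|=3$, there are at most two charges, for distinct clusters. Every $C\in A(v)$ has $\xi(C)\le1$. On $[0,1]$ we have $\sqrt{1+x}\ge1+\frac25x$ and $f(x)\ge x$. Hence the first two expressions in (7.3) are at most $\beta(C)$, and $\beta(C)\ge0$. Lemma 6.1 bounds the total charge by 1.

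The budgets thus cover the average cost, and the better order costs no more than the average. □

*Proof of Theorem 7.1.* We show that each round selects $\omega$-weight at most the total value of the clusters that leave $\mathcal P(M)$ in that round.

By (7.1), a star step selects weight at most $\omega(D)+\sum_{v\in J}c(v,D)\le|J|$. The pivots of $J$ lie in $|J|$ distinct optimal clusters, each of value at least 1. If $v\in J$ lies in $C$, then $C\cap M\subseteq B(v)$, so $C$ leaves $\mathcal P(M)$.

In a tree step, every $C\in\mathcal P(K)$ satisfies $C\cap M\subseteq K$, because its members are pairwise similar. So all of $\mathcal P(K)$ leaves, and Lemma 7.2 applies.

There are at most $n$ rounds, and summing over them proves the theorem. □

## 8 Assignment

**Theorem 8.1.** *Given a minimal cover $\mathcal D$ of $V_{high}$, one can find in polynomial time either*

1. *a clustering with objective at most $2r+g$, or*
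2. *a subfamily $\mathcal D'\subseteq\mathcal D$ such that $M=V_{high}\cap\bigcup\mathcal D'$ satisfies $\mathrm{val}(\mathcal P(M))\le\psi(\mathcal D')-1/n$.*

*Proof.* By minimality, each $D\in\mathcal D$ has a high vertex $z_D$ that lies in no other set of $\mathcal D$. Let $D^\circ=D\setminus\{z_D\}$. Using an integral maximum flow, assign as many vertices as possible to sets of $\mathcal D$, subject to the following rules. Each vertex is assigned at most once, and each $D$ receives at most $p(D)$ vertices, all from $D^\circ$.

First suppose that every $D$ receives $p(D)$ vertices. Form a cluster from $z_D$ and these vertices. Add each remaining high vertex to the cluster of some $D$ that contains it, and make all other vertices singletons. Lemma 3.1(a) and Definition 2 give the first outcome.

Now suppose that some $D_0$ receives fewer than $p(D_0)$ vertices. Draw an arc from $D$ to $D'$ whenever a vertex of $D^\circ$ is assigned to $D'$. Let $\mathcal D'$ be the family reachable from $D_0$, including $D_0$. For $D\in\mathcal D'$, every vertex of $D^\circ$ is assigned, since otherwise there would be an augmenting path. By construction, it is assigned to a set of $\mathcal D'$.

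For each $D'\in\mathcal D'$, give the vertices assigned to $D'$ the *price* $\psi(D')/p(D')$. Since $D_0$ lacks at least one vertex, Lemma 3.1(c) shows that the total price is at most $\psi(\mathcal D')-1/n$. The optimal clusters are disjoint, so it suffices to show that each $C\in\mathcal P(M)$ contains vertices of total price at least $\mathrm{val}(C)$.

Among the sets of $\mathcal D'$ that meet $C$, let $D$ have the largest demand. Both $C$ and $D$ are within distance $r$ of the neighborhood of a common vertex, so $|C\Delta D|\le2r$. Hence
$$|C\cap D^\circ|\ge\frac{|C|+|D|}2-r-1=\frac{p(C)+p(D)+h-1}2 .$$
Each vertex of $C\cap D^\circ$ is assigned to a set of $\mathcal D'$ that meets $C$. By the choice of $D$ and Lemma 3.1(c), its price is at least $\psi(D)/p(D)$.

Put $x=\xi(D)$ and $a=1+\xi(C)-\lambda\ge1$. The total price in $C$ is then at least $(a+x)f(x)/(2x)$. If $x\le1$, this equals
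$$\frac{a+x}{1+x}\ge\frac{a+1}2\ge\sqrt a .$$
If $x\ge1$, it equals $(a+x)/(2\sqrt x)\ge\sqrt a$. Since $\sqrt a=\mathrm{val}(C)$, the second outcome holds. □

## 9 Runtime Analysis

There are $n$ choices of $\phi$. For each, the size of $\mathcal G$ and the time to construct it are $n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$. Calls to Cover and Assign take time polynomial in $n$ and $|\mathcal G|$.

A minimal cover has at most $n$ sets, each of weight at most $\sqrt n$. For any $\phi$, an iteration that does not end the run lowers $\omega(\mathcal D)$ by at least $n^{-3}$. So each run has $O(n^{4.5})$ iterations. This gives the runtime in Theorem 4.1.

## 10 A Sublinear-Time Algorithm

In this section, we assume unit-time queries for the degree of a vertex, its $i$-th positive neighbor, and the sign of a pair. The algorithm is a sampled form of the pivot rule of [17, 5]. Neighborhood sampling was used for the total number of disagreements in [3].

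The difficulty is that sampling cannot verify a guess $\phi$ on vertices whose degree is far above $\phi$. We show that such verification is unnecessary.

**Theorem 10.1.** *A $(3+\varepsilon)$-approximate clustering can be computed with high probability in time $O(\varepsilon^{-3}n\log^3n)$.*

*Proof.* Let $\eta=\varepsilon/6$, and let $\phi\ge0$ be an arbitrary guess. In this proof, $u$ is *high* if $|N[u]|>(3+\eta)\phi$. Set
$$\theta(u)=\max(2\phi,\ |N[u]|/5).$$

With $O(\eta^{-2}\log n)$ samples from $N[u]$, Hoeffding's inequality lets us estimate $|N[u]\cap N[w]|$ within $\eta|N[u]|/20$. This determines $|N[u]\Delta N[w]|$ within $\eta\theta(u)/2$. We thus have a test in which $u$ *accepts* $w$ if $|N[u]\Delta N[w]|\le\theta(u)$, and rejects $w$ if this distance exceeds $(1+\eta)\theta(u)$. With high probability, all tests are correct.

A run goes through the high vertices and treats each one, $v$, that is still unclustered as follows.

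1. Sample $O(\log n)$ vertices of $N[v]$. For each sampled vertex that has a cluster, test whether that cluster's pivot accepts $v$. If some pivot does, add $v$ to its cluster.
2. Otherwise, make $v$ the pivot of a new cluster, consisting of the unclustered vertices of $N[v]$ that $v$ accepts. Abort if there are fewer than $|N[v]|/2$ of them.

At the end, abort if some cluster $K$ with pivot $u$ has $|K\Delta N[u]|>\theta(u)/2$. The remaining vertices become singletons.

We use the following consequence of the triangle inequality. If $u$ and $w$ lie in distinct optimal clusters $C$ and $C'$, then
$$|N[u]\Delta N[w]|\ge|C|+|C'|-2\,\mathrm{OPT}\ge|N[u]|-3\,\mathrm{OPT}. \tag{10.1}$$

*Claim 1: If $\phi\ge\mathrm{OPT}$, then with high probability the run does not abort.*

A high vertex $u$ accepts its entire optimal cluster $C$. It rejects every vertex of any other optimal cluster that contains a high vertex. When $\theta(u)=2\phi$, this follows from the first bound in (10.1), since both clusters have size above $(2+\eta)\phi$. Otherwise $|N[u]|>10\phi$, and it follows from the second bound.

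Hence the first high vertex $u$ of $C$ becomes a pivot and collects all of $N[u]\cap C$, which is more than half of $N[u]$. Every later high vertex $v\in C$ satisfies
$$|N[v]\cap N[u]\cap C|\ge|N[v]|-2\phi>|N[v]|/3 .$$
If $v$ is still unclustered, it therefore joins $u$ with high probability. The final cluster $K$ of $u$ satisfies $N[u]\cap C\subseteq K\subseteq N[u]\cup C$. So $|K\Delta N[u]|\le\phi\le\theta(u)/2$, proving the claim.

*Claim 2: A run that does not abort has objective at most $(3+2\eta)\Phi$, where $\Phi=\max(\phi,\mathrm{OPT})$.*

The leftover singletons have at most $(3+\eta)\phi$ disagreements. A member of a cluster $K$ with pivot $u$ has at most $(\frac32+\eta)\theta(u)$. This suffices when $\theta(u)\le2\Phi$.

Otherwise, $d=|N[u]|>10\Phi$ and $\theta(u)=d/5$. We show that $K$ equals the optimal cluster $C$ of $u$. By (10.1), $K\subseteq C$. Suppose that $w\in C\setminus K$. Then
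$$\rho(w)\ge|N[w]\cap K|\ge d-2\Phi-d/10>0.7d .$$
So $w$ is not a leftover singleton, and it belongs to the cluster of another pivot $u'$. Either $\theta(u')=2\phi<d/5$, or
$$5\theta(u')=|N[u']|\le|N[w]|+(1+\eta)\theta(u')\le1.2d+(1+\eta)\theta(u').$$
In both cases $\theta(u')<d/3$, so $\rho(w)\le(\frac32+\eta)d/3<0.7d$, a contradiction. Thus $K=C$, and its members have at most OPT disagreements. This proves the claim.

Now try $\phi=0,1,(1+\eta),(1+\eta)^2,\dots$, up to the first value that is at least $n$, and return the result of the first run that does not abort. By Claim 1, this run has $\phi\le(1+\eta)\mathrm{OPT}$. By Claim 2, its ratio is at most $(3+2\eta)(1+\eta)\le3+\varepsilon$.

In one run, step 1 performs $O(n\log n)$ tests in total. Step 2 performs $O(n)$ tests in total, because each scan either clusters at least half of the scanned vertices or ends the run. The final check takes $O(n)$ time. There are $O(\eta^{-1}\log n)$ runs, which gives the stated bound. □
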